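# On the Optimal Regret of Self-Play in Every Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth general-sum concave games, on any convex strategy set and under any norm, the best average regret attainable in self-play is the square of the best average regret attainable against an adversary. We prove the upper bound up to a universal constant and the lower bound up to logarithmic factors.

## 1 Introduction

No-regret learning is the standard decentralized way to reach a coarse correlated equilibrium of a game. When all players run a suitable algorithm, each sees slowly changing payoffs, and its regret can be far smaller than it would be against an adversary. This was first shown for zero-sum games [3, 16], and then for finite general-sum games [21, 4]. For games with arbitrary convex strategy sets and smooth concave utilities, the best bounds we know of grow with $\log T$ and with the dimension, and they require a strongly convex regularizer [7, 19]. Determining the optimal self-play regret is posed as an open problem in [19], and whether bounded regret is possible beyond finite games is asked in [1].

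We determine the optimal self-play regret of smooth concave games, up to logarithmic factors, separately for every geometry. A geometry consists of a strategy set $\mathcal W$ and a gradient set $\mathcal X$, which need not be related. Let $R_T$ be the minimax regret of online linear optimization on $(\mathcal W,\mathcal X)$, and let $S_T$ be the minimax individual regret in self-play. We prove that
$$
\frac{c}{\log^4(2T)}\cdot\frac{R_T^2}{T}\;\le\;S_T\;\le\;C\,\frac{R_T^2}{T},
$$
where $c$ and $C$ are universal constants. Thus adversarial regret $\sqrt T$ becomes bounded regret, and adversarial regret $T^{1-1/q}$ becomes $T^{1-2/q}$, with no smaller exponent possible. The upper bound is attained by deterministic uncoupled players. The lower bound holds even if one randomized algorithm controls all the players.

The proof has three steps. We first give an optimistic algorithm whose total squared movement is bounded against every opponent, and which needs only an approximately smooth potential (Section 3). We then build such a potential from the value $R_T$ at a single horizon, losing only a constant (Section 4). Lastly, we turn any sequentially shattered tree into a smooth two-player game that reveals only a few levels of the tree per round (Section 5). Section 6 combines these steps and Section 7 gives examples. The lemmas are proved in the Appendix.

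For convex games in $\mathbb R^d$ with $N$ players, under an $\ell_1/\ell_\infty$ normalization, Farina et al. [7] obtained regret $O(Nd\log T)$. Soleymani, Piliouras and Farina [19] improved this to $O(N\log^2 d\,\log T)$. We use their principle that a player with very negative regret can afford to slow down. Horizon-independent bounds were recently obtained for finite normal-form games [13, 1, 18, 11]. Daskalakis and Golowich [5] obtained $\tilde O(T^{1/4})$ regret in a different model, binary-valued games of finite Littlestone dimension. These upper bounds do not identify the optimal regret of a given geometry.

Our potential is a supremum over martingales. This construction is due to Pisier [15], and Srebro, Sridharan and Tewari [20] adapted it to unrelated sets $\mathcal W$ and $\mathcal X$. Their version charges a martingale for powers of its increments and loses a factor $\log^2T$. Gatmiry, Schneider and Jegelka [9] avoid this loss when the regret is of order $\sqrt T$. We charge for elapsed time, which needs no assumption on the rate. Our lower bound follows the pattern of Nemirovski and Yudin [14], in which hidden signs are uncovered in order, and uses $\ell_p$ smoothing as in Guzmán and Nemirovski [10]. Its new feature is that each player's strategy controls how much the *other* player learns. This is what makes it work in an arbitrary geometry.

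## 2 Self-Play in Smooth Concave Games

Let $(E,|\cdot|)$ be a real normed space of any dimension, with closed unit ball $\mathcal X$ and dual space $(E^*,\|\cdot\|)$. The strategy set $\mathcal W\subset E^*$ is convex and weak\*-compact. In finite dimensions, $\mathcal W$ is any compact convex set and $\mathcal X$ is any symmetric convex body. We translate and scale so that $0\in\mathcal W$ and $\mathcal W$ has diameter $1$. Its support function is $h(\theta)=\sup_{w\in\mathcal W}\langle w,\theta\rangle$.

In online linear optimization, a learner picks $w_t\in\mathcal W$ and then sees $g_t\in\mathcal X$. The adversarial value is
$$
R_T=\inf_{\text{learners}}\ \sup_{g_1,\dots,g_T\in\mathcal X}\ \sup_{w^*\in\mathcal W}\ \sum_{t=1}^T\langle w^*-w_t,g_t\rangle .
$$

**Definition 1.** A *smooth game* on $(\mathcal W,\mathcal X)$ consists of utilities $u_1,\dots,u_N:\mathcal W^N\to\mathbb R$. Each $u_i$ is concave and differentiable in $w_i$, with gradient $g_i(\mathbf w)\in\mathcal X$, and
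$$
|g_i(\mathbf w)-g_i(\mathbf w')|\le\sum_jL_{ij}\|w_j-w_j'\|\qquad\text{for some }L_{ij}\ge0\text{ with }\sum_jL_{ij}\le1 .
$$

Any game with bounded Lipschitz gradients takes this form once its utilities are divided by the larger of the gradient bound and $\max_i\sum_jL_{ij}$.

In round $t$, player $i$ picks $w_{i,t}$ and observes $g_i(\mathbf w_t)$. Its regret is
$$
\mathrm{Reg}_i(T)=\sup_{w^*\in\mathcal W}\sum_{t=1}^T\big(u_i(w^*,\mathbf w_{-i,t})-u_i(\mathbf w_t)\big).
$$
A distribution on $\mathcal W^N$ is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if no player gains more than $\varepsilon$ in expectation by switching to a fixed strategy. The least such $\varepsilon$ is its *gap*. The empirical distribution of play has gap $\max_i\mathrm{Reg}_i(T)/T$.

We consider two values.

- The **uncoupled value** $S_T$ is the infimum, over deterministic rules mapping a player's own past gradients to its next strategy, of the worst individual regret when all players use the rule. The worst case is over all $N$ and all smooth games.
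- The **centralized value** $S_T^\circ$ is the infimum, over randomized procedures that choose the strategies of both players, of the worst value of $\max_i\mathbb E\,\mathrm{Reg}_i(T)$ over two-player smooth games. After each round the procedure sees the entire functions $u_1(\cdot,w_{2,t})$ and $u_2(w_{1,t},\cdot)$, together with their gradients.

In both cases $\mathcal W$, $\mathcal X$ and $T$ are known and the game is unknown. Clearly $S_T^\circ\le S_T$. The letters $c$ and $C$ denote positive universal constants whose values may change.

## 3 Optimism and Bounded Movement

Exact smoothness of a potential is too much to ask for in a general geometry. We allow an additive defect, as in the inexact oracles of [6]. Write
$$
\Delta_z^2\Phi(\theta)=\Phi(\theta+z)+\Phi(\theta-z)-2\Phi(\theta).
$$

**Definition 2.** A convex function $\Phi:E\to\mathbb R$ is a *$(D,\delta)$-potential* if, for all $\theta,z\in E$,
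$$
h(\theta)\le\Phi(\theta)\le h(\theta)+D\qquad\text{and}\qquad\Delta_z^2\Phi(\theta)\le|z|^2+\delta .
$$

We write $\nabla\Phi(\theta)$ for an arbitrary fixed choice of subgradient.

**Lemma 1.** *A $(D,\delta)$-potential has a subgradient at every point, and all its subgradients lie in $\mathcal W$. If $w=\nabla\Phi(\theta)$ and $w'=\nabla\Phi(\theta')$, then*
$$
\langle w'-w,\theta'-\theta\rangle\ge0\qquad\text{and}\qquad\|w'-w\|^2\le2\langle w'-w,\theta'-\theta\rangle+4\delta .
$$

The algorithm takes a $(D,\delta)$-potential and a variation budget $V\ge0$. It starts from $w_0=\nabla\Phi(0)$ and runs in epochs $k=1,2,\dots$. Epoch $k$ uses
$$
a=2^k,\qquad\eta=\eta_k=\frac1{\Gamma a^2},\qquad\text{where }\Gamma=3+7\sqrt{V/D}.
$$

1. For $a$ rounds, move in equal steps from the previous strategy to $\nabla\Phi(0)$. Call the last of these rounds $s$, and set $\theta_s=0$.
2. After each round $t\ge s$, set
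$$
\theta_{t+1}=\theta_t+\eta\big(g_t+a(g_t-g_{t-1})\big),\qquad w_{t+1}=\nabla\Phi(\theta_{t+1}).\tag{1}
$$
3. End the epoch after the first round $t$ for which
$$
Q_t:=\sum_{r=s+1}^t\langle w_r-w_{r-1},\theta_r-\theta_{r-1}\rangle\ \ge\ 20D/a .
$$

With $a=1$, update (1) is the usual optimistic step [16, 21]. Larger weights were used in [8] to compensate for delayed feedback. Here a larger weight makes each unit of movement earn more negative regret. A completed epoch earns enough to pay for the next one, whose movement budget is half as large.

**Lemma 2.** *Let $D\ge1$ and $\delta T\le D$. For every sequence $g_1,\dots,g_T\in\mathcal X$, the algorithm satisfies*
$$
\sum_{t=2}^T\|w_t-w_{t-1}\|^2\le47D .\tag{2}
$$
*Moreover, if $n\le T$ and $\sum_{t=2}^n|g_t-g_{t-1}|^2\le V$, then*
$$
\sup_{w^*\in\mathcal W}\sum_{t=1}^n\langle w^*-w_t,g_t\rangle\le24D+56\sqrt{DV}.\tag{3}
$$

Since (2) holds against every opponent, the players can be analyzed one at a time.

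**Corollary 3.** *Let $D\ge1$ and $\delta T\le D$. If all players of a smooth game run the algorithm with $V=47D$, then $\mathrm{Reg}_i(n)\le408D$ for all $i$ and all $n\le T$.*

*Proof.* By Cauchy–Schwarz,
$$
|g_i(\mathbf w_t)-g_i(\mathbf w_{t-1})|^2\le\sum_jL_{ij}\|w_{j,t}-w_{j,t-1}\|^2 .
$$
By (2), the sum of these terms over $t$ is at most $47D$. So (3) applies, and by concavity its left side bounds $\mathrm{Reg}_i(n)$. ∎

## 4 Martingales and Potentials

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A *tree* is a sequence $(x_t)$ in which $x_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. The sequential Rademacher complexity [17] of the geometry is
$$
M_T=\sup_{\mathcal X\text{-valued trees}}\mathbb E\,h\Big(\sum_{t=1}^T\sigma_tx_t\Big).
$$
It satisfies
$$
\sqrt{T/8}\le M_T\le R_T\le T.\tag{4}
$$
For the first inequality, take a constant tree $x$ with $h(x)+h(-x)$ close to $1$, and use Khintchine's bound $\mathbb E|\sum_t\sigma_t|\ge\sqrt{T/2}$. For the second, note that every learner has expected gain zero against $g_t=\sigma_tx_t$. The third holds because $\mathcal W$ has diameter $1$.

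Fix $T$ and put $\mu=M_T/T$. We let a martingale run for as long as it likes, at a price of $\mu$ per step:
$$
\Phi_0(\theta)=\sup\ \mathbb E\Big[h\Big(\theta+\sum_{t\le\tau}\sigma_tx_t\Big)-\mu\tau\Big].\tag{5}
$$
The supremum is over all $\mathcal X$-valued trees and all bounded stopping times $\tau\ge0$. A rescaling of $\Phi_0$ is the potential we need.

**Lemma 4.** *For every $T$ there is a $(D,D/T)$-potential with $D=16M_T^2/T$. There is also a learner whose adversarial regret is at most $3M_T$ at every time up to $T$. In particular, $R_T\le3M_T$.*

In finite dimensions, averaging removes the defect.

**Lemma 5.** *If $\dim E=d<\infty$, there is a $(D,0)$-potential with $D=154\,M_{d^2}^2/d^2$.*

## 5 Shattered Trees and Hard Games

**Definition 3** ([17]). An $\mathcal X$-valued tree $(x_k)_{k\le n}$ is *$\alpha$-shattered* if there is a real-valued tree $(y_k)_{k\le n}$ such that, for every $\sigma\in\{\pm1\}^n$, some $w_\sigma\in\mathcal W$ satisfies
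$$
\sigma_k\big(\langle w_\sigma,x_k(\sigma)\rangle-y_k(\sigma)\big)\ge\alpha/2\qquad\text{for all }k\le n.
$$
The supremum of the depths of such trees is $\mathrm{fat}_\alpha$.

We use the following chaining bound.

**Theorem 6** (Rakhlin, Sridharan and Tewari [17]). *For every $\alpha\in(0,1]$,*
$$
M_T\le4\alpha T+12\sqrt T\int_\alpha^1\sqrt{\mathrm{fat}_\beta\,\log(2eT/\beta)}\;d\beta .
$$
*The quantity under the inner square root may also be replaced by the logarithm of the $\beta$-covering number of $\mathcal W$ in $\|\cdot\|$.*

Fix an $\alpha$-shattered tree of depth $n$, where $0<\alpha\le1$. Choose $p>2$ and $A\ge1$ such that
$$
\Big(\sum_{k\le n}|\langle w,x_k(\sigma)\rangle|^p\Big)^{1/p}\le A\|w\|\qquad\text{for all }w\in E^*\text{ and all }\sigma.\tag{6}
$$
The choice $p=2+\log n$ and $A=e$ works for every tree of depth $n\ge2$.

We define one game for each $\sigma$. The violation of level $k$ by $w$, and the accumulated violation, are
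$$
v_k(w)=1-\frac2\alpha\,\sigma_k\big(\langle w,x_k(\sigma)\rangle-y_k(\sigma)\big),\qquad\rho_k(w)=\Big(\sum_{j\le k}v_j(w)_+^p\Big)^{1/p},
$$
with $\rho_0=0$. Put
$$
f_k(w)=\sqrt{1+\rho_k(w)^2}-1,\qquad\lambda_k(w)=\min\{1,\rho_k(w)^p\}-\min\{1,\rho_{k-1}(w)^p\}.
$$
The function $f_k$ penalizes violations of the first $k$ levels. The weights $\lambda_k(w)$ are nonnegative, sum to at most $1$, and vanish after the first level that $w$ violates fully. With $\kappa=\alpha^2/(12pA^2)$, the game is
$$
u_1=-\kappa\,\ell(w_1,w_2),\qquad u_2=-\kappa\,\ell(w_2,w_1),\qquad\ell(w,w')=\sum_{k\le n}\lambda_k(w')f_k(w).\tag{7}
$$
Each player is therefore tested up to the level at which its opponent fails, and whichever player fails first pays.

**Lemma 7.** *For every $\sigma$, (7) is a smooth game, and the following hold.*

1. *$\ell\ge0$, and $\ell(w_\sigma,w')=0$ for all $w'$.*
2. *If $\rho_n(w)\ge1$ and $\rho_n(w')\ge1$, then $\ell(w,w')+\ell(w',w)\ge1/5$.*
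3. *If $v_k(w')\ge1$, then the function $\ell(\cdot,w')$ is determined by $w'$ and $\sigma_1,\dots,\sigma_k$.*

**Lemma 8.** *Suppose that a tree of depth $n=4m$ is $\alpha$-shattered and satisfies (6). Then*
$$
S_T^\circ\ge\frac{m\,\alpha^2}{240\,pA^2}\qquad\text{for every }T\ge m.
$$
*Furthermore, if a centralized procedure outputs a distribution after $m-1$ rounds, then on some smooth game its expected CCE gap is at least $\alpha^2/(240pA^2)$.*

The square has a simple source. A Lipschitz gradient that changes direction over a distance $\alpha$ can have size about $\alpha$. Being wrong by $\alpha$ along such a gradient costs about $\alpha^2$.

## 6 The Optimal Regret of Self-Play

Sections 3 and 4 bound the self-play regret from above in terms of $M_T$. Section 5 bounds it from below in terms of shattered trees, which in turn control $M_T$. Together they give the main result.

**Theorem 9.** *For every geometry $(\mathcal W,\mathcal X)$ and every $T\ge1$,*
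$$
c\,\max_{t\le T}\frac{R_t^2}{t\log^4(2t)}\;\le\;S_T^\circ\;\le\;S_T\;\le\;6600\,\frac{R_T^2}{T}.
$$
*The upper bound is attained by a rule that also has regret at most $CR_T$ against arbitrary opponents.*

*Proof.* For the upper bound, take the potential of Lemma 4. By (4) we have $2\le D\le16R_T^2/T$, so Corollary 3 gives the claim.

To protect against arbitrary opponents, a player switches to the learner of Lemma 4 once the squared variation of its gradients exceeds $47D$. This never happens in self-play. In general, its regret is at most $408D+1+3M_T$, which is at most $CR_T$ by (4).

For the lower bound, we first show that $S_T^\circ\ge1/2$. Take $x\in\mathcal X$, and let $u_1=\pm\langle w_1,x\rangle$ with a uniform sign and $u_2=0$. Every round contributes nonnegative regret. The first contributes $(h(x)+h(-x))/2$ in expectation, and this can be made arbitrarily close to $1/2$.

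Now fix $t\le T$. We claim that, for a large enough $C$,
$$
\alpha^2\min\{\mathrm{fat}_\alpha,t\}\le K:=C\,S_T^\circ\log(2t)\qquad\text{for all }\alpha\in(0,1].\tag{8}
$$
Since $S_T^\circ\ge1/2$, we can ensure $K\ge3$. This covers the case in which the minimum is less than $4$. Otherwise, apply Lemma 8 with $m=\lfloor\min\{\mathrm{fat}_\alpha,t\}/4\rfloor$, $p=2+\log(4m)$ and $A=e$.

Let $\alpha_0=\sqrt{K/t}$, so that $\alpha_0\ge t^{-1/2}$. If $\alpha_0\ge1$, then $M_t\le t\le\sqrt{Kt}$. Otherwise, for $\beta>\alpha_0$ we have $K/\beta^2<t$, so (8) gives $\mathrm{fat}_\beta\le K/\beta^2$. Theorem 6 then yields
$$
M_t\le4\sqrt{Kt}+12\sqrt{Kt}\int_{\alpha_0}^1\frac{\sqrt{\log(2et/\beta)}}{\beta}\,d\beta\le C\sqrt{Kt}\,\log^{3/2}(2t).
$$
In both cases $R_t^2/t\le9M_t^2/t\le C\,S_T^\circ\log^4(2t)$. ∎

In finite dimensions the optimal regret is bounded, and the theorem identifies its size.

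**Corollary 10.** *Let $\dim E=d<\infty$ and $D_*=R_{d^2}^2/d^2$. A single uncoupled rule, which does not use the horizon, has regret at most $CD_*$ at all times in every smooth game. Conversely, $S_T^\circ\ge cD_*/\log^4(2d)$ for every $T\ge d^2$.*

*Proof.* The potential of Lemma 5 has $\delta=0$, so Corollary 3 applies to all $T$ at once. For the converse, take $t=d^2$ in Theorem 9. ∎

## 7 Examples

When a shattered tree is known explicitly, Lemma 8 loses at most one logarithm, and sometimes none. The table lists upper bounds, up to constants depending on $q$, $\gamma$ and $r$.

| Strategies | Norm on strategies | $R_T$ | $S_T$ |
|---|---|---|---|
| $\ell_q^d$ ball or $d\times d$ Schatten-$q$ ball, $2<q<\infty$ | its own norm | $\sqrt T\,\min\{T,d\}^{1/2-1/q}$ | $\min\{T,d\}^{1-2/q}$ |
| Cube $[0,1]^d$ | $\ell_\infty$ | $\sqrt{T\min\{T,d\}}$ | $\min\{T,d\}$ |
| Distribution functions on $d\ge2$ points | $\ell_\infty$ | $\sqrt{T\min\{T,\log d\}}$ | $\min\{T,\log d\}$ |
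| $\gamma$-Hölder functions on $[0,1]^r$, $r>2\gamma$ | supremum | $T^{1-\gamma/r}$ | $T^{1-2\gamma/r}$ |

In the first row, the bound on $S_T$ is tight up to constants. In the other rows, it is tight up to the logarithm of the depth of the tree described below.

**$\ell_q$ and Schatten balls.** Let $\mathcal W$ be the $\ell_q$ ball of radius $1/2$, where $d=\infty$ is allowed. The bound on $R_T$ follows from mirror descent with the regularizers $\|w\|_q^q$ and $\|w\|_2^2$ (see [20], and [2] for Schatten norms). For $n\le\min\{T,d\}$, the constant tree $x_k=e_k$ is $n^{-1/q}$-shattered and satisfies (6) with $p=q$ and $A=1$. For matrices, use the diagonal matrix units. Hence
$$
S_T=\Theta_q\big(\min\{T,d\}^{1-2/q}\big).
$$
In particular, no polylogarithmic bound on self-play regret can be dimension-free here. For $d=\infty$, the second part of Lemma 8 shows that $\Theta_q(\varepsilon^{-q/2})$ rounds are necessary and sufficient to find an $\varepsilon$-CCE. For the cube, the same tree is $1$-shattered.

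**Distribution functions.** Let $\mathcal W=\{0\le w_1\le\dots\le w_d\le1\}$, and let $\mathcal X$ be the $\ell_1$ ball. This describes a random price on an ordered grid, with changes measured in Kolmogorov distance. Exponential weights over the $d+1$ vertices gives the bound on $R_T$. Binary search gives a $1$-shattered tree of any depth up to $\min\{T,\log_2(d+1)\}$. The vertices are threshold functions, so against i.i.d. data the regret is $O(\sqrt T)$ for every $d$. Nevertheless, $S_T\ge cT/\log(2T)$ once $d\ge2^T$. The statistical rate therefore cannot replace $R_T$ in Theorem 9.

**Hölder policies.** Let $\mathcal W$ consist of the functions $[0,1]^r\to[0,1]$ that are $\gamma$-Hölder with constant $1$, where $0<\gamma\le1$. Let $\mathcal X$ consist of the discrete signed measures of total variation at most $1$. The metric entropy of $\mathcal W$ at scale $\beta$ is $O(\beta^{-r/\gamma})$. Theorem 6 gives $R_T=O(\sqrt T)$ for $r<2\gamma$ and $R_T=O(T^{1-\gamma/r})$ for $r>2\gamma$. A grid of about $T$ points is shattered at a scale of order $T^{-\gamma/r}$. So self-play regret is bounded when $r<2\gamma$, and grows with exponent exactly $1-2\gamma/r$ when $r>2\gamma$.

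## 8 Conclusion and Discussion

Up to logarithmic factors, the difficulty of learning in smooth concave games is a function of the difficulty of online linear optimization in the same geometry. Every upper or lower bound on adversarial regret therefore gives a corresponding bound for self-play. Central control, randomization and observing whole utility functions together improve on deterministic uncoupled play by at most a polylogarithmic factor.

We do not know whether the factor $\log^4(2T)$ in the lower bound can be removed. Three of the logarithms come from Theorem 6 and one from (6). Removing them would show that bounded self-play regret is possible exactly when $R_T=O(\sqrt T)$. The potential (5) is also not efficiently computable in general, although the algorithm is efficient whenever the subgradients of a suitable potential are.

Our hard games are general-sum and nonlinear in the strategies. The upper bound applies to zero-sum and multilinear games as well, but the lower bound does not, and those subclasses may be easier in some geometries.

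## References

[1] O. Abbadi, R. Laraki and P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.

[2] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[3] C. Daskalakis, A. Deckelbaum and A. Kim. Near-optimal no-regret algorithms for zero-sum games. *SODA*, 2011.

[4] C. Daskalakis, M. Fishelson and N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.

[5] C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. *STOC*, 2022.

[6] O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

[7] G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer and T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. *NeurIPS*, 2022.

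[8] Y. Fujimoto, K. Abe and K. Ariu. Learning from delayed feedback in games via extra prediction. 2025.

[9] K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

[10] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[11] J. Ha and H. Luo. Cautiously adaptive optimistic Hedge in general-sum games: constant regret and (doubly) exponential improvement. arXiv:2611.41020, 2026.

[12] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[13] M. Liu, G. Farina and A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.

[14] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.

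[16] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

[17] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[18] A. Soleymani and G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.

[19] A. Soleymani, G. Piliouras and G. Farina. Cautious optimism: a meta-algorithm for near-constant regret in general games. arXiv:2506.05005, 2025.

[20] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

[21] V. Syrgkanis, A. Agarwal, H. Luo and R. Schapire. Fast convergence of regularized learning in games. *NIPS*, 2015.

## Appendix

**Proof of Lemma 1.** The convex function $\Phi$ is bounded above on bounded sets. It is therefore continuous and has a subgradient in $E^*$ at every point. If $w$ is a subgradient at $\theta$, then for all $z\in E$ and $t>0$,
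$$
\Phi(\theta)+t\langle w,z\rangle\le\Phi(\theta+tz)\le h(\theta)+t\,h(z)+D.
$$
Letting $t\to\infty$ gives $\langle w,z\rangle\le h(z)$ for all $z$. Since $\mathcal W$ is convex and weak\*-closed, $w\in\mathcal W$.

Define $B(\theta',\theta)=\Phi(\theta')-\Phi(\theta)-\langle\nabla\Phi(\theta),\theta'-\theta\rangle\ge0$. Then
$$
B(\theta+z,\theta)\le B(\theta+z,\theta)+B(\theta-z,\theta)=\Delta_z^2\Phi(\theta).\tag{9}
$$
So far we have used only convexity and $h\le\Phi\le h+D$.

By (9) and Definition 2, for every $z$,
$$
\begin{aligned}
0\le B(\theta'+z,\theta)&=B(\theta',\theta)+B(\theta'+z,\theta')+\langle w'-w,z\rangle\\
&\le B(\theta',\theta)+|z|^2+\delta+\langle w'-w,z\rangle.
\end{aligned}
$$
Taking the infimum over $z$ gives $B(\theta',\theta)\ge\frac14\|w'-w\|^2-\delta$. The same bound holds for $B(\theta,\theta')$. Both claims now follow from the identity $B(\theta',\theta)+B(\theta,\theta')=\langle w'-w,\theta'-\theta\rangle$. ∎

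**Proof of Lemma 2.** Write $\Delta w_t=w_t-w_{t-1}$, and similarly for other sequences. By Lemma 1, all strategies lie in $\mathcal W$ and $Q_t\ge0$.

*Movement.* The first $a$ rounds of an epoch contribute at most $a\cdot a^{-2}\le D/a$ to (2). Each term of $Q_t$ is at most
$$
\|\Delta w_r\|\,|\Delta\theta_r|\le\eta(1+2a)\le\frac{3}{\Gamma a}\le\frac Da .
$$
Hence $Q_t\le21D/a$ throughout the epoch. By Lemma 1, the remaining rounds of the epoch contribute at most $42D/a$, plus $4\delta$ per round. Summing over $a=2,4,8,\dots$ gives at most $43D+4\delta T\le47D$.

*Regret within an epoch.* Fix $w^*\in\mathcal W$. Consider one epoch up to a round $t'$ with $s\le t'\le n$. Put $b_t=g_t-ag_{t-1}$, so that $|b_t|\le a+1$. This is defined for $t\ge s$, because $s\ge2$. For $s<t\le t'$, update (1) reads $\Delta\theta_t/\eta=g_{t-1}+a\Delta g_{t-1}$. Substituting this gives the two identities
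$$
g_t=\frac{\Delta\theta_t}{\eta}+\Delta b_t,\qquad b_{t-1}=-(a-1)\frac{\Delta\theta_t}{\eta}+a^2\Delta g_{t-1}.\tag{10}
$$
We bound the regret against each of the two parts of $g_t$. The sums below run over $s<t\le t'$.

Convexity gives $\langle w_t,\Delta\theta_t\rangle\ge\Phi(\theta_t)-\Phi(\theta_{t-1})$. Since $\theta_s=0$,
$$
\sum_t\langle w^*-w_t,\Delta\theta_t\rangle\le h(\theta_{t'})-\Phi(\theta_{t'})+\Phi(0)\le D.
$$
Summation by parts and the second identity in (10) give
$$
\begin{aligned}
\sum_t\langle w^*-w_t,\Delta b_t\rangle&=\langle w^*-w_{t'},b_{t'}\rangle-\langle w^*-w_s,b_s\rangle+\sum_t\langle\Delta w_t,b_{t-1}\rangle\\
&\le2(a+1)-\frac{a-1}{\eta}Q_{t'}+a^2\sum_t\langle\Delta w_t,\Delta g_{t-1}\rangle.
\end{aligned}
$$
The last sum is at most $\sqrt{47DV}$, by (2) and Cauchy–Schwarz. The first $a$ rounds of the epoch add regret at most $a$. Since $a\ge2$ and $D\ge1$,
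$$
3a+2+a^2\sqrt{47DV}\le a^2D\big(2+7\sqrt{V/D}\big)\le D/\eta.
$$
Using $a-1\ge a/2$, the regret against $w^*$ in this epoch, up to round $t'$, is at most
$$
\frac{2D-aQ_{t'}/2}{\eta}.
$$
The bound $2D/\eta$ also holds if we stop during the first $a$ rounds.

*Summing over epochs.* A completed epoch $k$ has $aQ_{t'}\ge20D$. It therefore contributes at most $-8D/\eta_k=-2D/\eta_{k+1}$. Any initial part of epoch $k+1$ contributes at most $2D/\eta_{k+1}$. So the total regret is nonpositive if round $n$ lies beyond the first epoch. Otherwise it is at most $2D/\eta_1=8\Gamma D=24D+56\sqrt{DV}$. ∎

**Proof of Lemma 4.** The function $\Phi_0$ in (5) is a supremum of convex functions, and the choice $\tau=0$ shows that $\Phi_0\ge h$.

For the upper bound, fix a tree and a bounded stopping time, and replace $x_t$ by $x_t\mathbf 1\{t\le\tau\}$. This is still an $\mathcal X$-valued tree. Split time into blocks $(jT,(j+1)T]$ for $j\ge0$, and let $Y_j$ be the sum of $\sigma_tx_t$ over block $j$. Conditioning on the signs before the block gives $\mathbb E\,h(Y_j)\le M_T\,\mathbb P(\tau>jT)$. Since $h$ is subadditive,
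$$
\mathbb E\,h\Big(\theta+\sum_jY_j\Big)\le h(\theta)+M_T\,\mathbb E\lceil\tau/T\rceil\le h(\theta)+M_T+\mu\,\mathbb E\tau.
$$
Hence $h\le\Phi_0\le h+M_T$.

Now let $x\in\mathcal X$. Starting at $\theta$, take the step $\sigma_1x$, and then follow a nearly optimal tree and stopping time for $\theta+\sigma_1x$. This shows that $\Phi_0(\theta)\ge\frac12\big(\Phi_0(\theta+x)+\Phi_0(\theta-x)\big)-\mu$, that is,
$$
\Delta_x^2\Phi_0(\theta)\le2\mu\qquad\text{whenever }|x|\le1.\tag{11}
$$
For every integer $m\ge1$ we have the identity
$$
\Delta_{mx}^2\Phi_0(\theta)=\sum_{|j|<m}(m-|j|)\,\Delta_x^2\Phi_0(\theta+jx),\tag{12}
$$
whose coefficients sum to $m^2$. For $z\ne0$, take $m=\lceil|z|\rceil$ and $x=z/m$ to get
$$
\Delta_z^2\Phi_0(\theta)\le2\mu\lceil|z|\rceil^2\le4\mu(|z|^2+1).\tag{13}
$$
Therefore $\Phi(\theta)=4\mu\,\Phi_0(\theta/(4\mu))$ satisfies $h\le\Phi\le h+4\mu M_T$ and $\Delta_z^2\Phi\le|z|^2+16\mu^2$. Since $4\mu M_T\le D$ and $16\mu^2=D/T$, it is a $(D,D/T)$-potential.

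For the adversarial learner, put $G_t=g_1+\dots+g_t$ and play $w_t=\nabla\Phi_0(G_{t-1})$. This lies in $\mathcal W$ by the first part of the proof of Lemma 1. By (9) and (11),
$$
\Phi_0(G_t)\le\Phi_0(G_{t-1})+\langle w_t,g_t\rangle+2\mu.
$$
So for $n\le T$ we have $h(G_n)-\sum_{t\le n}\langle w_t,g_t\rangle\le\Phi_0(0)+2\mu n\le3M_T$. ∎

**Proof of Lemma 5.** Take $T=d^2$ in (5). Let $Z$ have density proportional to $e^{-|z|}$ on $E$, as in [12]. It is symmetric, and $\mathbb E|Z|^2=d(d+1)$. Define the convex function $\Phi_1(\theta)=\mathbb E\,\Phi_0(\theta+Z)$. By symmetry and (13),
$$
0\le\Phi_1(\theta)-\Phi_0(\theta)=\tfrac12\,\mathbb E\,\Delta_Z^2\Phi_0(\theta)\le2\mu(d^2+d+1)\le6M_T.
$$
Hence $h\le\Phi_1\le h+7M_T$.

If $|z|\ge1$, then (13) gives $\Delta_z^2\Phi_1\le8\mu|z|^2$. If $0<|z|<1$, let $m=\lfloor1/|z|\rfloor\ge1/(2|z|)$. The function $\Delta_z^2\Phi_0$ is nonnegative, and a shift by $jz$ with $|j|<m$ changes the density of $Z$ by a factor of at most $e$. So (11) and (12) give
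$$
2\mu\ge\mathbb E\,\Delta_{mz}^2\Phi_0(\theta+Z)=\sum_{|j|<m}(m-|j|)\,\mathbb E\,\Delta_z^2\Phi_0(\theta+Z+jz)\ge\frac{m^2}{e}\,\Delta_z^2\Phi_1(\theta).
$$
In both cases $\Delta_z^2\Phi_1\le8e\mu|z|^2\le22\mu|z|^2$. Thus $22\mu\,\Phi_1(\theta/(22\mu))$ is a $(154\mu M_T,0)$-potential. ∎

**Proof of Lemma 7.** Let $p'$ be the exponent conjugate to $p$, and put $\Lambda=2A/\alpha\ge2$. By (6), the affine map $w\mapsto(v_k(w))_k$ is $\Lambda$-Lipschitz into $\ell_p$. By duality, $|\sum_k\xi_kx_k(\sigma)|\le A\|\xi\|_{p'}$ for all $\xi\in\mathbb R^n$.

*The penalties are smooth.* Let $H(r)=\sqrt{1+r^2}-1$. For $r\ge0$ we have $0\le H'(r)\le\min\{1,r\}$ and $0\le H''(r)\le1$. On $\mathbb R^k$, put $\rho(v)=\|v_+\|_p$ and $F=H\circ\rho$. Then $F$ is convex and continuously differentiable, with $\|\nabla F\|_{p'}=H'(\rho)\le1$.

Where $\rho>0$, the function $\rho$ is twice continuously differentiable, because $p>2$. There, Hölder's inequality gives
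$$
\nabla^2\rho[\xi,\xi]\le(p-1)\rho^{1-p}\sum_j(v_j)_+^{p-2}\xi_j^2\le(p-1)\|\xi\|_p^2/\rho.
$$
Consequently
$$
0\le\nabla^2F[\xi,\xi]=H''(\rho)\langle\nabla\rho,\xi\rangle^2+H'(\rho)\,\nabla^2\rho[\xi,\xi]\le p\|\xi\|_p^2.
$$
By Cauchy–Schwarz for positive semidefinite forms, $\nabla^2F$ has norm at most $p$ from $\ell_p$ to $\ell_{p'}$. On the closed convex set $\{\rho=0\}$ we have $\nabla F=0$. Integrating along segments shows that $\nabla F$ is $p$-Lipschitz from $\ell_p$ to $\ell_{p'}$. By the chain rule, each $f_k$ is convex, and
$$
|\nabla f_k(w)|\le\Lambda,\qquad|\nabla f_k(w)-\nabla f_k(w')|\le p\Lambda^2\|w-w'\|.\tag{14}
$$

*The weights are Lipschitz.* Regard $\lambda$ as a function of $z=v_+\in\mathbb R_+^n$, and let $z$ move along a segment with velocity $\xi$. The functions $P_k=\min\{1,\sum_{j\le k}z_j^p\}$ are Lipschitz along the segment, so they are all differentiable at almost every interior point. At such a point, let $k_0$ be the first index with $P_{k_0}=1$, or $k_0=n+1$ if there is none.

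For $k\ge k_0$, the function $P_k$ is at its maximum, so $\dot P_k=0$. For $k<k_0$, the truncation is locally inactive. It follows that

- $\dot\lambda_k=pz_k^{p-1}\xi_k$ for $k<k_0$;
- $\dot\lambda_{k_0}=-\sum_{k<k_0}\dot\lambda_k$, if $k_0\le n$;
- $\dot\lambda_k=0$ for $k>k_0$.

Since $\sum_{k<k_0}z_k^p<1$, Hölder's inequality gives
$$
\sum_k|\dot\lambda_k|\le2p\sum_{k<k_0}z_k^{p-1}|\xi_k|\le2p\|\xi\|_p.
$$
Integrating along the segment, and using that $v\mapsto v_+$ is $1$-Lipschitz,
$$
\sum_k|\lambda_k(w)-\lambda_k(w')|\le2p\Lambda\|w-w'\|.\tag{15}
$$

*The game is smooth.* The utility $u_1$ is concave in $w_1$, with gradient $g_1=-\kappa\sum_k\lambda_k(w_2)\nabla f_k(w_1)$. Note that $\kappa=1/(3p\Lambda^2)$. By (14) and (15), we have $|g_1|\le\kappa\Lambda\le1$ and
$$
|g_1(\mathbf w)-g_1(\mathbf w')|\le\tfrac13\|w_1-w_1'\|+\tfrac23\|w_2-w_2'\|.
$$
The second player is symmetric.

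*Claim 1.* Nonnegativity is clear. Shattering gives $v_k(w_\sigma)\le0$ for all $k$, so every $f_k(w_\sigma)$ is zero.

*Claim 2.* Let $U$ be uniform on $(0,1)$. Let $J$ be the first index with $\rho_J(w)^p\ge U$, and define $J'$ in the same way from $w'$. These indices exist, and their laws are $\lambda(w)$ and $\lambda(w')$. Therefore
$$
\ell(w,w')+\ell(w',w)=\mathbb E\big[f_{J'}(w)+f_J(w')\big].
$$
If $J\le J'$, then $f_{J'}(w)\ge f_J(w)\ge H(U^{1/p})$. If $J'\le J$, the same lower bound holds for $f_J(w')$. Since $H(r)\ge\frac25r^2$ on $[0,1]$ and $U^{2/p}\ge U$, the expectation is at least $1/5$.

*Claim 3.* If $v_k(w')\ge1$, then $\rho_k(w')\ge1$, so $\lambda_j(w')=0$ for all $j>k$. For $j\le k$, the functions $\lambda_j$ and $f_j$ depend only on $\sigma_1,\dots,\sigma_k$. ∎

**Proof of Lemma 8.** Draw $\sigma$ uniformly and play the game (7). Condition on the internal randomness of the procedure. List the strategies played in the order
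$$
w_{1,1},\ w_{2,1},\ w_{1,2},\ w_{2,2},\ \dots,
$$
and pad the list with zeros after the last round.

Go through the levels $k=1,\dots,n$ with a pointer that starts at the first entry of the list. If the current entry $w$ has $v_k(w)\ge1$, call it *caught* and advance the pointer by one. Otherwise leave the pointer where it is.

We claim that the current entry at level $k$ is determined by $\sigma_1,\dots,\sigma_{k-1}$. This follows by induction on $k$. If the entry belongs to round $t$, then both strategies of every earlier round were caught at levels below $k$. By Lemma 7(3), the feedback from those rounds is determined by $\sigma_1,\dots,\sigma_{k-1}$. The strategies of round $t$ are a function of that feedback.

Now $v_k(w)\ge1$ holds exactly when $\sigma_k(\langle w,x_k\rangle-y_k)\le0$. The quantity in parentheses is determined by the earlier signs. So each level produces a catch with conditional probability at least $1/2$, and the number of catches stochastically dominates a $\mathrm{Binomial}(4m,1/2)$ variable. With probability at least $1/2$ there are at least $2m$ catches. On this event, both strategies in each of the first $m$ rounds have $\rho_n\ge1$.

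By Lemma 7(1), comparing with $w_\sigma$ gives
$$
\mathrm{Reg}_1(T)+\mathrm{Reg}_2(T)\ge\kappa\sum_{t\le T}\big(\ell(w_{1,t},w_{2,t})+\ell(w_{2,t},w_{1,t})\big),
$$
and every term of the sum is nonnegative. By Lemma 7(2), the expectation of the right side is at least $\kappa m/10$. Hence, for some $\sigma$ and some player, the expected regret is at least $\kappa m/20=m\alpha^2/(240pA^2)$.

For the second statement, let the procedure play a sample from its output distribution in round $m$. The argument above shows that the expected sum of the two utilities in that round is at most $-\kappa/10$. Either player obtains utility zero by switching to $w_\sigma$. So the expected gap is at least $\kappa/20$ on average over $\sigma$, and hence for some $\sigma$. ∎
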